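# Partially-Typed NER Datasets Efficiency: A Sharp Limit on the Annotation Saved

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-typed datasets can make named entity recognition (NER) cheaper. In the experiments of Zhi et al. (2020), annotating each sentence for one of $N$ types is nearly as good as annotating it for all of them. Their theory leaves open whether this $N$-fold saving can persist as $N$ grows. We determine how large the saving can be for conditional random fields. If the transition weights have cross-ratios at most $\kappa^2$, then the $N$ partial annotations together carry at most $2\kappa$ times the relative entropy of one full annotation. This holds for any number of types, sentence length, emission scores and true label distribution, and the constant $2\kappa$ is optimal for every $\kappa$. A variant covers the hard constraints of IOBES. For regular, well-specified models, $(2\kappa+\varepsilon)n$ fully-typed sentences asymptotically suffice to synthesize all $N$ partially-typed datasets of $n$ sentences each. The limit therefore applies to every training algorithm.

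## 1 Introduction

An NER corpus is often annotated for only some of the entity types that an application needs. One corpus may mark proteins and another chemicals, and a single tagger is trained on both (Greenberg et al., 2018). Zhi et al. (2020) asked how such a collection compares with a fully-typed corpus. For $N$ type sets that cover all types, they related the sentence-level error $E_{all}$ to the partial errors $E_{\mathcal T_i}$:

$$\frac1N\sum_{i=1}^N E_{\mathcal T_i}\le E_{all}\le\sum_{i=1}^N E_{\mathcal T_i}.\tag{1}$$

They concluded that the two kinds of data have similar value for the same amount of annotation.

Their experiments suggest something stronger. They split a corpus into three folds and kept one type in each. The resulting micro $F_1$ was 75.58. Full annotation gave 69.62 at the same budget and 75.47 at three times the budget. If this pattern held for large $N$, then annotating one type per sentence would remove almost all the cost of fine-grained NER.

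We show exactly how far this improvement can go for a conditional random field (CRF). The answer depends on a number $\kappa\ge1$ that measures the interaction of neighboring tags and equals 1 for a token-wise softmax tagger. Our contributions are the following.

- We prove that, for the likelihood loss used in training, the factor $1/N$ in (1) can be replaced by $1/(2\kappa)$. We extend the bound to hard constraints. For regular models, we deduce that no algorithm asymptotically saves more than a factor $2\kappa$ in annotation.
- We construct CRFs on which marginal likelihood training saves a factor arbitrarily close to $2\kappa$. For every even $N$, the largest possible saving lies between $0.76\min(N,2\kappa)$ and $\min(N,2\kappa)$.

The main difficulty is that the positions revealed by a partially-typed annotation depend on the labels themselves. We handle this by decomposing the CRF into CRFs that allow only two tags at each position.

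## 2 Annotation Efficiency Analysis

We define the comparison and the models, prove the information bound, and then draw its consequences for learning.

### 2.1 Problem Setting

There are finitely many tags, and every tag other than `O` has one entity type. Dataset $\mathcal D_i$ contains $n_i$ sentences annotated for a nonempty type set $\mathcal T_i$. All sentences are independent draws from one distribution. If a sentence has full labels $Y=(Y_1,\dots,Y_T)$, then $\mathcal D_i$ records the *view* $\mathcal T_i(Y)$, in which tags of other types are replaced by `O`.

We fix a budget $n$ and require each type to be annotated on at most $n$ sentences. With $w_i=n_i/n$, this says that

$$\sum_{i:\,c\in\mathcal T_i}w_i\le1\qquad\text{for every type }c.\tag{2}$$

The type sets may overlap. In the main case they are disjoint and cover all types, and every $w_i$ is 1. The collection then has the same expected number of annotated entities as $n$ fully-typed sentences.

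Fix a sentence. Let $P$ and $Q$ be distributions of its labels, and let $P_i$ and $Q_i$ be the induced distributions of $\mathcal T_i(Y)$. The **gain** of $Q$ is the smallest $G$ such that

$$\sum_{i=1}^N w_i\,\mathrm{KL}(P_i\|Q_i)\le G\cdot\mathrm{KL}(P\|Q)\qquad\text{for every }P.\tag{3}$$

After averaging over sentences and multiplying by $n$, (3) says that the whole collection carries no more relative entropy than $Gn$ fully-typed sentences. Data processing gives $G\le N$, which is the counterpart of the first inequality in (1).

We will use the variational formula

$$\mathrm{KL}(P\|Q)=\sup_g\big\{\mathbb E_P\,g-\log\mathbb E_Q\,e^{g}\big\}.\tag{4}$$

The supremum is attained at $g$ when $P\propto e^gQ$.

### 2.2 Sequence Labeling

On a given sentence, a first-order CRF has the form

$$Q(y)\propto\prod_{t=1}^T e_t(y_t)\prod_{t=2}^T B_t(y_{t-1},y_t).$$

The emission weights $e_t\ge0$ and transition weights $B_t\ge0$ may depend on the sentence in any way, for example through a neural encoder. Under $Q$, the tags form a Markov chain.

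A matrix $B$ has **contrast** at most $\kappa$ if its entries are positive and

$$B(a,b)B(a',b')\le\kappa^2\,B(a,b')B(a',b)\qquad\text{for all }a,a',b,b'.$$

A CRF has contrast at most $\kappa$ if every $B_t$ does. This places no restriction on the emissions. Rescaling rows and columns preserves contrast, and a matrix with entries in $[1,\kappa]$ has contrast at most $\kappa$. Throughout, we write

$$\tau=\frac{\kappa-1}{\kappa+1},\qquad\text{so that}\qquad\kappa=\frac{1+\tau}{1-\tau}.$$

Let $\operatorname{osc}g=\max g-\min g$. Birkhoff's contraction theorem (Birkhoff, 1957) implies that every stochastic matrix $K$ of contrast at most $\kappa$ and every positive vector $v$ satisfy

$$\operatorname{osc}\log(Kv)\le\tau\operatorname{osc}\log v.\tag{5}$$

### 2.3 Limit of Partially-Typed Datasets

**Theorem 1.** *Under (2), every CRF of contrast at most $\kappa$ has gain at most $2\kappa$. For every $\kappa\ge1$, no smaller constant holds for all $N$ and $T$.*

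The distribution $P$ in (3) is arbitrary, so the annotators need not follow a CRF. We prove optimality in Section 3. The upper bound uses four lemmas, which hold for arbitrary finite alphabets at each position. The first concerns two neighboring tags.

**Lemma 1.** *Let $Q(a,b)\propto\alpha(a)B(a,b)\beta(b)$, where $B$ has contrast at most $\kappa$. Every distribution $P$ of $(Y_1,Y_2)$ satisfies*

$$\mathrm{KL}(P_{Y_1}\|Q_{Y_1})+\mathrm{KL}(P_{Y_2}\|Q_{Y_2})\le(1+\tau)\,\mathrm{KL}(P\|Q).$$

*Proof.* Assume the right side is finite, and discard tags of $Q$-probability zero. Both conditional matrices of $Q$ then have contrast at most $\kappa$.

Fix $p>1+\tau$. Maximize $\mathbb E_Q[u(Y_1)v(Y_2)]$ over $u,v\ge0$ with $\mathbb E_Qu^p=\mathbb E_Qv^p=1$. A maximizer exists by compactness. By the equality case of Hölder's inequality, it satisfies

$$u^{p-1}\propto\mathbb E_Q[v(Y_2)\mid Y_1],\qquad v^{p-1}\propto\mathbb E_Q[u(Y_1)\mid Y_2].$$

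In particular, $u$ and $v$ are positive. By (5),

$$(p-1)\operatorname{osc}\log u\le\tau\operatorname{osc}\log v,\qquad(p-1)\operatorname{osc}\log v\le\tau\operatorname{osc}\log u.$$

Since $p-1>\tau$, both oscillations vanish. The maximum is therefore 1.

Now take $u=(P_{Y_1}/Q_{Y_1})^{1/p}$ and $v=(P_{Y_2}/Q_{Y_2})^{1/p}$. By (4),

$$\mathbb E_P\log(uv)\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q[uv]\le\mathrm{KL}(P\|Q).$$

This is the claim with $p$ in place of $1+\tau$. Let $p$ decrease to $1+\tau$. ∎

The next lemma treats annotations that reveal fixed sets of positions.

**Lemma 2.** *Let $Q$ be a CRF of contrast at most $\kappa$. Let $A_1,\dots,A_N$ be sets of positions with $\sum_{i:\,t\in A_i}w_i\le c$ for every $t$. Then every $P$ satisfies*

$$\sum_iw_i\,\mathrm{KL}(P_{Y_{A_i}}\|Q_{Y_{A_i}})\le c\kappa\,\mathrm{KL}(P\|Q).$$

*Proof.* Assume $\mathrm{KL}(P\|Q)<\infty$. Write $D(U\mid W)$ for the relative entropy between the conditional laws of $U$ given $W$ under $P$ and $Q$, averaged under $P$. Put

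$$d_t=D(Y_t\mid Y_1,\dots,Y_{t-1}),\qquad b_t=(1+\tau)\sum_{s\le t}\tau^{t-s}d_s.$$

We show by induction on $t$ that

$$D(Y_t\mid Y_S)\le b_t\qquad\text{for all }S\subseteq\{1,\dots,t-1\}.\tag{6}$$

The case $t=1$ is immediate. For $t\ge2$, the Markov property of $Q$ and the convexity of relative entropy give

$$D(Y_t\mid Y_{t-1},Y_S)\le d_t.$$

This proves (6) if $t-1\in S$. Otherwise, given $Y_S$, the $Q$-law of $(Y_{t-1},Y_t)$ has the form in Lemma 1. That lemma and the chain rule give

$$D(Y_{t-1}\mid Y_S)+D(Y_t\mid Y_S)\le(1+\tau)\big[D(Y_{t-1}\mid Y_S)+d_t\big].$$

Hence $D(Y_t\mid Y_S)\le\tau b_{t-1}+(1+\tau)d_t=b_t$.

By the chain rule and (6), $\mathrm{KL}(P_{Y_A}\|Q_{Y_A})\le\sum_{t\in A}b_t$ for every $A$. The weighted sum in the lemma is therefore at most

$$c\sum_tb_t\le c\,\frac{1+\tau}{1-\tau}\sum_td_t=c\kappa\,\mathrm{KL}(P\|Q).\qquad∎$$

A type view can depend on every position, so applying Lemma 2 directly would require $c=N$. The next lemma avoids this loss.

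**Lemma 3.** *Let $Q$ be a CRF and let $F$ be a real function of $Y$. Then $Q$ is a finite mixture of CRFs $Q'$ such that each $Q'$ has the same transition weights as $Q$, allows at most two tags at each position, and satisfies $\mathbb E_{Q'}F=\mathbb E_QF$.*

*Proof.* Fix a position $t$. For a distribution $q$ on the support of $Y_t$, let

$$Q^q=\sum_aq(a)\,Q(\cdot\mid Y_t=a).$$

This is the CRF obtained by multiplying $e_t(a)$ by $q(a)/Q(Y_t=a)$.

The vectors $q\ge0$ with $\sum_aq(a)=1$ and $\mathbb E_{Q^q}F=\mathbb E_QF$ form a polytope. It is defined by two linear equations, so each vertex has at most two nonzero coordinates. The law of $Y_t$ under $Q$ lies in the polytope and is a convex combination of its vertices. Thus $Q$ is a mixture of CRFs that preserve the mean of $F$ and allow at most two tags at $t$.

Apply this step to every component for $t=1,\dots,T$ in turn. Supports only shrink, so the earlier restrictions are preserved. ∎

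The decomposition preserves the mean of just one function. This suffices, because one side of the dual form of (3) is a single expectation and the other side is concave in $Q$.

**Lemma 4.** *Let $Q$ be a CRF of contrast at most $\kappa$, let $V_1,\dots,V_N$ be functions of $Y$, and let $c>0$. Suppose that whenever every position is restricted to at most two tags, there are sets $A_i$ such that:*

- *on the restricted sequences, $V_i$ is a function of $Y_{A_i}$;*
- *$\sum_{i:\,t\in A_i}w_i\le c$ for every $t$.*

*Then $\sum_iw_i\,\mathrm{KL}(P_{V_i}\|Q_{V_i})\le c\kappa\,\mathrm{KL}(P\|Q)$ for every $P$.*

*Proof.* Let $G=c\kappa$. Take any real functions $g_i=g_i(V_i)$ and put

$$F=\exp\Big(\frac1G\sum_iw_ig_i\Big).$$

Decompose $Q$ by Lemma 3 with this $F$. For a component $Q'$, let $P'\propto FQ'$. Then

$$\begin{aligned}
G\log\mathbb E_QF=G\log\mathbb E_{Q'}F
&=\sum_iw_i\,\mathbb E_{P'}g_i-G\,\mathrm{KL}(P'\|Q')\\
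&\le\sum_iw_i\big[\mathbb E_{P'}g_i-\mathrm{KL}(P'_{V_i}\|Q'_{V_i})\big]\\
&\le\sum_iw_i\log\mathbb E_{Q'}e^{g_i}.
\end{aligned}$$

The first inequality is Lemma 2 for $Q'$, combined with data processing. The second is (4).

Average over the components. By concavity of the logarithm,

$$G\log\mathbb E_QF\le\sum_iw_i\log\mathbb E_Qe^{g_i}.$$

For any $P$, (4) gives $\mathbb E_P\log F\le\mathrm{KL}(P\|Q)+\log\mathbb E_QF$. Combining the two inequalities,

$$\sum_iw_i\big[\mathbb E_Pg_i-\log\mathbb E_Qe^{g_i}\big]\le G\,\mathrm{KL}(P\|Q).$$

Take the supremum over each $g_i$ and use (4) again. ∎

*Proof of the upper bound in Theorem 1.* Let $V_i=\mathcal T_i(Y)$, and restrict each position to at most two tags. Let $A_i$ consist of the positions at which an allowed tag has a type in $\mathcal T_i$. Outside $A_i$, the view $V_i$ is always `O`, so $V_i$ is a function of $Y_{A_i}$. Each position involves at most two types, so its total weight is at most 2 by (2). Lemma 4 applies with $c=2$. ∎

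### 2.4 Labeling Schemas with Hard Constraints

IOBES forbids some pairs of adjacent tags, so its transition matrix has no finite contrast. It is enough to measure contrast between tags that are a few positions apart.

**Theorem 2.** *Let $Q$ be any first-order CRF, and cut the sentence into segments at $0=t_0<t_1<\dots<t_m=T$. Suppose that:*

- *in every possible label sequence, each segment contains at most $k$ distinct types;*
- *for $j\ge2$, the matrix $Q(Y_{t_j}=b\mid Y_{t_{j-1}}=a)$, indexed by tags of positive probability, has contrast at most $\kappa$.*

*Then, under (2), the gain of $Q$ is at most $8k\kappa$.*

*Proof.* Let $U_j=Y_{t_j}$, with $U_0$ constant. Given all the $U_j$, the segments are independent, and the law of segment $j$ depends only on $(U_{j-1},U_j)$.

Let $\xi_j$ be a random table that holds, for each pair $(a,b)$, a draw of segment $j$ given $(U_{j-1},U_j)=(a,b)$. Take the tables independent of one another and of the $U_j$. The law $\tilde Q$ of the sequence $Z_j=(U_j,\xi_j)$ is a CRF of contrast at most $\kappa$, since the tables enter only its emission weights. Looking up the segments in the tables gives a sequence $\pi(Z)$ with law $Q$.

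Given $P$ with $\mathrm{KL}(P\|Q)<\infty$, put

$$\tilde P(z)=\tilde Q(z)\,\frac{P(\pi(z))}{Q(\pi(z))}.$$

Under $\tilde P$, the sequence $\pi(Z)$ has law $P$. Also, $\mathrm{KL}(\tilde P\|\tilde Q)=\mathrm{KL}(P\|Q)$.

Restrict each $Z_j$ to two values. Segment $j$ is a function of $(Z_{j-1},Z_j)$, so it has at most four versions, which contain at most $4k$ types in total. If $\mathcal T_i$ contains one of these types, put $j$ and, when $j>1$, also $j-1$ in $A_i$. Then $\mathcal T_i(\pi(Z))$ is a function of $Z_{A_i}$. Each index is used by at most two segments, so its weight is at most $8k$. Apply Lemma 4 to $\tilde Q$ and $\tilde P$. ∎

**Corollary 1.** *Consider a CRF on the legal IOBES sequences whose potentials $B_t(a,b)e_t(b)$ lie in $[1,\lambda]$ on legal transitions. Its gain is at most $48\lambda^3$, for any number of types and any sentence length.*

*Proof.* Use segments of length 3, except that the first may be shorter. Let $M$ be the number of types. Call a left endpoint $a$ *open* if it is a `B-` or `I-` tag. Call a right endpoint $b$ open if it is an `I-` or `E-` tag. The number of legal ways to fill the two positions between $a$ and $b$ is:

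- $(M+1)^2+M$ if neither is open;
- $M+2$ if exactly one is open;
- 1 or 2 if both are open.

Divide each row and each column that is not open by $M+1$. All counts then lie in $[1,2]$, so the three-step weights lie in $[1,2\lambda^3]$. The conditional matrix is a row and column rescaling of these weights. Theorem 2 applies with $k=3$ and $\kappa=2\lambda^3$. ∎

### 2.5 Consequence for Every Training Algorithm

We now convert the gain into a number of sentences. Call a family $Q_\theta(y\mid X)$, with $\theta$ in an open set $\Theta\subseteq\mathbb R^d$, *regular* if the following conditions hold.

- Sentences come from a known distribution on a finite set.
- The probabilities are twice continuously differentiable in $\theta$, and their support does not depend on $\theta$.
- The Fisher information $I(\theta)$ of a fully-typed sentence is nonsingular.
- Some estimator based on $m$ fully-typed sentences has error $O_P(m^{-1/2})$, locally uniformly in $\theta$.

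The standard example is a log-linear CRF over fixed features, with redundant parameters removed.

**Theorem 3.** *Fix a regular family, type sets $\mathcal T_i$, weights $w_i$ and constants $G<G'$. Let $n_i=\lfloor w_in\rfloor$. There are randomized maps $\Psi_n$, from $\lfloor G'n\rfloor$ fully-typed sentences to collections $(\mathcal D_1,\dots,\mathcal D_N)$, with the following property.*

*Suppose that $Q_\theta(\cdot\mid X)$ has gain at most $G$ for every $X$, and that the data follow parameters $\theta_n\to\theta$. Then the total variation distance between the output of $\Psi_n$ and a real partially-typed collection tends to zero.*

The maps do not depend on $\theta$. Any algorithm for partially-typed data can be run on the output of $\Psi_n$. Its probability of meeting any target, in sentence-level error, $F_1$ or another metric, then changes by $o(1)$. The proof follows Le Cam's local comparison of experiments (Le Cam, 1986).

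*Proof.* Let $J(\theta)=\sum_iw_iI_i(\theta)$, where $I_i$ is the Fisher information of one sentence of $\mathcal D_i$. Apply (3) with $P=Q_{\theta+u}$, average over $X$, and expand to second order in $u$. This gives

$$J(\theta)\preceq G\,I(\theta).\tag{7}$$

Fix $c\in(G,G')$. Then $cI-J$ is positive definite near $\theta$.

*The map.* Reserve $\lfloor cn\rfloor$ sentences as the main sample, and compute an estimate $s$ from the rest. Evaluate $I$ and $J$ at $s$. Let $S_n$ be $n^{-1/2}$ times the score of the main sample at $s$. Define $S_n'$ in the same way for a partially-typed collection. If $J\preceq cI$, set

$$Z_n=J(cI)^{-1}S_n+\zeta,\qquad\zeta\sim\mathcal N\big(0,\;J-J(cI)^{-1}J\big),$$

where $\zeta$ is drawn independently. Its covariance is positive semidefinite because $J\preceq cI$.

Partition $\mathbb R^d$ into cubes of side $\eta$ centered on $\eta\mathbb Z^d$. Output a collection drawn with parameter $s$, conditioned on $S_n'$ lying in the same cube as $Z_n$. If any step is impossible, output an arbitrary collection.

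*The error for a given estimate.* Let $\delta_{n,\eta}(s,h)$ be the total variation error when the estimate is $s$ and the true parameter is $s+h/\sqrt n$. Take deterministic sequences $s_n\to s\in\Theta$ and $h_n\to h$ with $J(s_n)\preceq cI(s_n)$. The individual scores are bounded, so the central limit theorem gives, under the true parameter,

$$S_n\Rightarrow\mathcal N(cIh,cI),\qquad Z_n\Rightarrow\mathcal N(Jh,J),\qquad S_n'\Rightarrow\mathcal N(Jh,J).$$

Each coordinate of $\mathcal N(Jh,J)$ either has a density or is identically zero. Cube boundaries therefore have probability zero. Hence the cube containing $Z_n$ and the cube containing $S_n'$ have the same limiting law, and their total variation distance tends to zero.

It remains to compare the laws within cubes. Let $\mathbb P$ and $\mathbb Q$ be the laws of a collection under the true parameter and under $s_n$, and let $L=d\mathbb P/d\mathbb Q$. Taylor's theorem and the law of large numbers give

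$$\log L=h_n^\top S_n'-\tfrac12h^\top Jh+r_n,$$

where $r_n$ is uniformly bounded and tends to zero in $\mathbb P$-probability. Define $\bar L$ by deleting $r_n$ and replacing $S_n'$ with the center of its cube.

Drawing the cube from $\mathbb P$, and then the collection from $\mathbb Q$ given that cube, has total variation error

$$\tfrac12\mathbb E_{\mathbb Q}\big|L-\mathbb E_{\mathbb Q}[L\mid\text{cube}]\big|\le\mathbb E_{\mathbb Q}|L-\bar L|=\mathbb E_{\mathbb P}|1-\bar L/L|.$$

Since $|\log(\bar L/L)|\le\eta\|h_n\|_1/2+|r_n|$, bounded convergence gives

$$\limsup_n\delta_{n,\eta}(s_n,h_n)\le e^{\eta\|h\|_1/2}-1.\tag{8}$$

*The choice of $\eta$.* Take increasing compact sets $\Theta_l\subset\Theta$ whose interiors cover $\Theta$, and put

$$C_l=\{(s,h):s\in\Theta_l,\ J(s)\preceq cI(s),\ \|h\|_1\le l\}.$$

By compactness and (8), $\limsup_n\sup_{C_l}\delta_{n,1/l^2}\le e^{1/(2l)}-1$. Choose $l(n)\to\infty$ slowly enough that this supremum tends to zero along $l=l(n)$, and use $\eta=1/l(n)^2$.

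The estimate $s$ is independent of the main sample. Moreover, $(s,\sqrt n(\theta_n-s))\in C_{l(n)}$ with probability tending to one. Averaging over $s$ completes the proof. ∎

### 2.6 Connection to Existing Methods

In this subsection, the type sets are disjoint and $w_i=1$.

**Marginal likelihood training.** Let $P$ be the true label distribution and $Q$ the model. Averaged over sentences, $\mathrm{KL}(P_i\|Q_i)$ is the marginal likelihood loss on $\mathcal D_i$ in excess of its irreducible part. Call it $L_{\mathcal T_i}$, and define $L_{all}$ in the same way for full annotations. Theorem 1 reads

$$\frac1{2\kappa}\sum_{i=1}^NL_{\mathcal T_i}\le L_{all}.$$

No reverse inequality holds. Take two tokens, the first either `O` or of type 1, and the second either `O` or of type 2. Let $Q$ be uniform, and let $P$ mark both tokens or neither with equal probability. Both partial losses are zero, while $L_{all}=\log2$.

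**EM.** At the true parameter of a regular model, the population EM update has Jacobian $\mathrm{Id}-(NI)^{-1}J$ (Dempster et al., 1977). By (7), all its eigenvalues are at least $1-G/N$. For large $N$, the linearized iteration therefore needs $\Omega(N/G)$ steps to halve the error in any eigendirection. Its steps can be lengthened by a factor $N/G$ without overshooting.

## 3 Matching Examples

We now complete the proof of Theorem 1 and show that the saving it allows is achieved.

### 3.1 Example Setting

Let $N=2m$. The types are the pairs $(j,\pm)$ with $j\in\mathbb Z_m$, and each type has its own dataset of $n$ sentences. There is one sentence, of length $T$. Token $t$ is a single-token entity of type $(t\bmod m,\sigma_t)$, and the signs follow

$$Q_\theta(\sigma)\propto\exp\Big(\theta\sum_{t=1}^T\sigma_t\Big)\prod_{t=2}^T\kappa^{\mathbb 1[\sigma_{t-1}=\sigma_t]}.$$

This is a regular family of CRFs of contrast at most $\kappa$. The views for types $(j,+)$ and $(j,-)$ each reveal exactly $V_j=(\sigma_t)_{t\equiv j}$.

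### 3.2 Information Comparison

**Proposition 1.** *At $\theta=0$,*

$$\liminf_{T\to\infty}\frac JI\ \ge\ 2\kappa\,\frac{1-\tau^m}{1+\tau^m}\ \ge\ 2\kappa\tanh\frac N{2\kappa}.$$

*Proof.* At $\theta=0$, the signs form a symmetric Markov chain with $\mathbb E\sigma_s\sigma_t=\tau^{|s-t|}$. The score is $S=\sum_t\sigma_t$. Put $S_j=\sum_{t\equiv j}\sigma_t$. Summing geometric series gives

$$I=\operatorname{Var}S=(\kappa+o(1))T,\qquad\sum_j\operatorname{Var}S_j\le T\,\frac{1+\tau^m}{1-\tau^m}.$$

The score of a view is the conditional expectation of $S$, so $J=2\sum_j\operatorname{Var}\mathbb E[S\mid V_j]$. Since $S_j$ is a function of $V_j$, Cauchy–Schwarz gives

$$I=\sum_j\operatorname{Cov}\big(\mathbb E[S\mid V_j],S_j\big)\le\Big(\frac J2\Big)^{1/2}\Big(\sum_j\operatorname{Var}S_j\Big)^{1/2}.$$

Rearranging proves the first inequality. The second follows from $\tau\le e^{-2/\kappa}$. ∎

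By (7), the gain is at least $J/I$. Letting $m\to\infty$ shows that $2\kappa$ is optimal, which completes the proof of Theorem 1. For fixed even $N$, the lower bound is at least $\tanh(1)\min(N,2\kappa)$, and $\tanh(1)>0.76$.

Two variations show that the other bounds are tight as well.

- Keeping only the views $(j,+)$ halves $J$. Thus the constant $\kappa$ in Lemma 2 is optimal.
- Replace each token by a group of $k$ tokens of distinct types, forced to share one sign. This multiplies the number of types and $J$ by $k$, and leaves $I$ unchanged. Cutting at the ends of the groups shows that Theorem 2 is optimal up to a factor 4.

### 3.3 Performance Comparison

The saving also appears in prediction. Let $\theta=\pm1/\sqrt n$, each with probability one half. The unique prediction that minimizes $E_{all}$ is the constant sequence with the sign of $\theta$.

Marginal likelihood training over these two models is a likelihood ratio test. By the expansion in the proof of Theorem 3, it selects the wrong sequence with probability tending to $\Phi(-\sqrt J)$, where $\Phi$ is the standard normal distribution function. By the same expansion and the Neyman–Pearson lemma, every learner with $cn$ fully-typed sentences fails with probability at least $\Phi(-\sqrt{cI})-o(1)$. Matching the partially-typed learner requires $c\ge J/I$, and this ratio can be arbitrarily close to $2\kappa$.

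Regularity cannot be dropped from Theorem 3. Suppose a sentence of probability $p$ has $N$ tokens, and all other sentences have known labels. In one deterministic model, all $N$ tokens are `O`. In another, token $j$ has type $j$. Both models have contrast 1, but their supports differ. Any view of this sentence identifies the model. The collection misses the sentence with probability $(1-p)^{Nn}$, exactly as $Nn$ fully-typed sentences do.

The wrong model in this example has $E_{\mathcal T_i}=E_{all}$ for every $i$. So the factor $1/N$ in (1) cannot be improved for error rates themselves, even though Theorem 1 improves it for the likelihood loss.

Finally, our bounds imply that splitting a corpus into $N$ single-type folds retains at most a fraction $G/N$ of its Fisher information. Zhi et al. report micro $F_1$ differences of $+0.11$, $-1.13$ and $-1.75$ against the fully annotated corpus for $N=3,4,5$. This trend is consistent with the bounds. At such small $N$, however, our constants for IOBES do not improve on $G\le N$.

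## 4 Related Work

This work draws on studies of incomplete annotation and on entropy inequalities.

### 4.1 Efficiency of Incomplete Annotations

Greenberg et al. (2018) train a CRF on disjoint type sets by marginal likelihood. Zhi et al. (2020) prove (1) and make the equal-budget comparison studied here. Dillon et al. (2010) compare labeling policies through the asymptotic accuracy of likelihood estimators.

Ning et al. (2019) argue, from mutual information and experiments, that labeling random parts of more structures can beat complete labeling at a fixed budget. For positions chosen independently of the labels, Lemma 2 and Section 3.2 show that the largest possible gain is exactly $\kappa$.

### 4.2 Entropy Inequalities

For independent tags, Lemma 2 is Shearer's inequality (Chung et al., 1986). The case $\kappa=1$ of Theorem 1 also follows from known tools, namely the contraction of relative entropy by Dobrushin's coefficient (Cohen et al., 1993) and tensorization. The same constant 2 appears in Brascamp–Lieb inequalities on spheres, permutations and related spaces (Carlen et al., 2004; Barthe et al., 2011).

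For dependent variables, Caputo and Parisi (2021) prove block factorizations under spatial mixing, and Caputo and Salez (2024) give a general curvature criterion. To our knowledge, the sharp constant in Lemma 2 and the bounds for type views of dependent tags are new.

Several ingredients are borrowed. Lemma 1 uses Birkhoff contraction to identify the maximizer of a matrix norm, as in Gautier et al. (2021). The duality in Lemma 4 is that of Carlen and Cordero-Erausquin (2009). Lemma 3 is a discrete form of the localization method of Lovász and Simonovits (1993), in the extreme-point formulation of Fradelizi and Guédon (2004). Eldan et al. (2022) use a decomposition that preserves the mean of a test function to study Ising models.

## 5 Conclusion

For CRFs of contrast $\kappa$, partial typing can increase the information obtained from an annotation budget by a factor of at most $2\kappa$, and this constant is sharp. In regular models, the same factor limits the asymptotic saving of every algorithm. For a token-wise softmax tagger the limit is 2, regardless of the number of types. Larger savings require dependence between tags given the sentence.

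We have not determined the exact constant for each finite $N$, or the best constant in Theorem 2. It would also be useful to have a finite-sample version of Theorem 3 for overparameterized encoders.

## References

- F. Barthe, D. Cordero-Erausquin, M. Ledoux and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. arXiv:0907.2858.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
- P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. *Comm. Math. Phys.*, 2021.
- P. Caputo and J. Salez. Entropy factorization via curvature. arXiv:2407.13457, 2024.
- E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.
- E. Carlen, E. Lieb and M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.*, 2004.
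- F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- J. Cohen, Y. Iwasa, G. Rautu, M. Ruskai, E. Seneta and G. Zbaganu. Relative entropy under mappings by stochastic matrices. *Linear Algebra Appl.*, 1993.
- A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.
- J. Dillon, K. Balasubramanian and G. Lebanon. Asymptotic analysis of generative semi-supervised learning. *ICML*, 2010.
- R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
- M. Fradelizi and O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.*, 2004.
- A. Gautier, M. Hein and F. Tudisco. The global convergence of the nonlinear power method for mixed-subordinate matrix norms. *J. Sci. Comput.*, 2021.
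- N. Greenberg, T. Bansal, P. Verga and A. McCallum. Marginal likelihood training of BiLSTM-CRF for biomedical named entity recognition from disjoint label sets. *EMNLP*, 2018.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.
- Q. Ning, H. He, C. Fan and D. Roth. Partial or complete, that's the question. *NAACL*, 2019.
- S. Zhi, L. Liu, Y. Zhang, S. Wang, Q. Li, C. Zhang and J. Han. Partially-typed NER datasets integration: connecting practice to theory. arXiv:2005.00502, 2020.
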